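# Learning the Constraint-Sampling Distribution of an Approximate Linear Program: Controllable Noise, Conductance, and Continuation

Claude

*Autonomous unpublished manuscript*

An approximate linear program (ALP) bounds the optimal cost of a Markov decision process (MDP) from below, but the bound can fail once its constraints are sampled. For general nonconvex MDPs, known remedies search the state space globally, sample at vanishing temperature, or are handed a distribution that covers the optimal policy. We avoid all three for finite-horizon MDPs that satisfy two conditions. First, noise is controllable: actions can imitate, exactly or nearly, any change in the law of the next state at a cost within a constant factor of its relative entropy. Second, the law of the optimal trajectory has inverse-polynomial conductance under a known random perturbation. We prove that repeatedly sampling constraints from perturbed greedy trajectories then gives, with high probability and polynomially many one-stage optimizations, a valid lower bound that matches the ALP bound up to a chosen tolerance. The method needs either a starting distribution that has inverse-polynomial overlap with the optimal trajectory law, or a chain of such MDPs whose ALP gaps are at most logarithmic in units of the price of entropy. The proof rests on a new inequality: a Gibbs measure of Bellman residuals at a fixed temperature dominates a power of the optimal trajectory law. For smooth, finely discretized drift control with a well-conditioned effort cost, a stable optimal feedback, and such ALP gaps, the complexity is polynomial in both dimension and horizon, with no convexity in the state. Computing the ALP value itself, or dropping the conductance condition, requires exponentially many one-stage optimizations.

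## 1. Introduction

Large Markov decision processes (MDPs) are usually operated with heuristic policies, and judging a heuristic requires a lower bound on the optimal cost. The approximate linear program (ALP; Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) supplies one. It chooses the weights of a value function approximation (VFA) subject to a Bellman inequality at every state and action.

The difficulty is to decide which of these constraints matter. Row generation solves a nonconvex problem over the state space. Constraint sampling is justified when states are drawn from a distribution built from the unknown optimal policy (de Farias and Van Roy 2004). Under other distributions, its objective can exceed the optimal cost.

Lin, Nadarajah, and Soheili (2018) proposed to learn the sampling distribution. Their proximal stochastic mirror descent (PSMD) method replaces nonconvex optimization by Metropolis–Hastings sampling from a Gibbs density of constraint violations. Their analysis counts iterations and takes the samples as given. Because the temperature of that density tends to zero, sampling from it eventually amounts to global optimization. Their work thus leaves a basic question open: when can a sampling distribution that yields a valid bound be learned with polynomial total effort?

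We give an answer for finite-horizon MDPs whose noise is controllable. In such an MDP, changing the law of the next state costs between $\lambda$ and $\kappa\lambda$ per unit of relative entropy, and a parameter $\sigma$ measures the noise that actions cannot imitate. Network pricing with exponential demands and drift control of a finely discretized diffusion are examples. Our results for this class are as follows.

1. **A fixed temperature suffices.** Weight the trajectories of a VFA's greedy policy by the Gibbs factor of their Bellman residuals at temperature $\lambda$. The resulting measure dominates the $\kappa$-th power of the optimal trajectory law, up to a factor depending on $\sigma$ (Theorem 1). Its free energy is a valid lower bound. At an ALP solution with $\sigma=0$, this bound closes at least a fraction $1/\kappa$ of the ALP gap.

2. **The sampling distribution can be learned.** Suppose that $\kappa$ and $\sigma$ are bounded and the optimal trajectory law has inverse-polynomial conductance. From a start with inverse-polynomial overlap with that law, iterated constraint sampling returns a valid bound matching the ALP bound with polynomial effort, for arbitrary bounded basis functions. A chain of subproblems with the same properties and ALP gaps at most $\Delta$ can replace the warm start, at an extra factor $e^{\Delta/\lambda}$ (Theorem 2). If the final gap is also at most $\Delta$, the learned policy covers the optimal one and has a loss linear in that gap (Theorem 3).

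3. **Stability can replace convexity.** In smooth, finely discretized drift control, a Lipschitz and mean-square stable optimal feedback supplies both the conductance and the chain. With a well-conditioned effort cost and logarithmic ALP gaps, the effort is polynomial in dimension and horizon from a cold start (Theorem 4).

4. **Two features cannot be removed.** Computing the ALP value takes exponential effort even under our assumptions, so it is essential that our bound may exceed it. Without conductance, obtaining our guarantee also takes exponential effort (Proposition 4).

We discuss related work in §2 and set up the model in §3. Section 4 develops the fixed-temperature saddle point, and §5 the algorithm. Applications, limits, and conclusions follow in §§6–8. Proofs are in the electronic companion.

## 2. Literature review and novelty

Guarantees for sampled or relaxed ALPs rely on a distribution or set of states supplied by the user (de Farias and Van Roy 2004, Desai et al. 2012, Abbasi-Yadkori et al. 2015, Lakshminarayanan et al. 2018). Soheili et al. (2026) obtain valid bounds by sampling exogenous states, but optimize over all endogenous states. Mhammedi et al. (2024) learn where to sample when one distribution covers every policy. We do not assume such a distribution.

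Resampling constraints from the latest greedy policy is a heuristic of Farias and Van Roy (2006). Our algorithm is a perturbed, trajectory-level version of it, and our contribution is the proof that it works. Li et al. (2026) prove convergence of a different iteration, which updates state-relevance weights and keeps all ALP constraints. We know of no earlier polynomial guarantee for valid ALP-quality bounds that rests on conductance instead of convexity, coverage, or global optimization.

The saddle point in §4 modifies that of Lin et al. (2018). We replace their uniform reference measure by the greedy trajectory law. The regularization then strengthens the bound and need not be driven to zero. Pacelli and Theodorou (2026) use the Gibbs variational principle to obtain different bounds, for partially observed control.

The case $\kappa=1$, $\sigma=0$ is that of linearly solvable control (Kappen 2005, Todorov 2009). There the optimal trajectory density is known up to a constant, Theorem 1 reduces to a known identity, and Markov chain methods apply directly. Rohatgi et al. (2025) show how to guide such chains with imperfect value functions. Outside that case there is in general no such formula, so Metropolis–Hastings cannot be run on the optimal law. We show that sampled ALPs can substitute for the missing acceptance ratio. Multilevel Picard methods (Hutzenthaler et al. 2022) need no basis functions, but their polynomial bounds fix the horizon and the Lipschitz constants.

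Several tools are borrowed. Realizing a conditioned law by a control and paying its relative entropy follows Marton (1996), Boué and Dupuis (1998), and Lehec (2013). Bai et al. (2026) study the convex geometry of control over diffusion laws. Assumption 1 is a form of relative smoothness and strong convexity (Lu et al. 2018). Conductance restricted to large sets is from Lovász and Simonovits (1993). Continuation is classical, and van der Laan and Kallus (2025) use it for fitted Q-iteration.

## 3. Background material

### 3.1. MDP model

The MDP has stages $0,\dots,H$ and disjoint Borel state sets $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. Action $a$ at a nonterminal state $s$ costs $c(s,a)$ and draws the next state from $p(\cdot|s,a)$. We write $p_a$ for this law when $s$ is clear. A terminal cost is paid on $\mathcal S_H$. The optimal value function is $V^*$, and the optimal cost is $J^*=V^*(s_0)$. A *trajectory* is any $\tau\in\mathcal S_0\times\dots\times\mathcal S_H$.

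A VFA has the form $V_\theta=\phi_0+\sum_{b=1}^B\theta_b\phi_b$. On $\mathcal S_H$, the offset $\phi_0$ is the terminal cost and the other basis functions vanish. We assume that $|\phi_b|\le1$ for $b\ge1$ and that $V^*-\phi_0$ is bounded. The weights lie in a compact convex set $\Theta\subseteq\{\|\theta\|_1\le R\}$ onto which we can project.

For $V\in\mathcal V:=\{V^*\}\cup\{V_\theta:\theta\in\Theta\}$, define
$$Q_V(s,a):=c(s,a)+\mathbb E_{p_a}[V],\qquad r_V(s):=\min_aQ_V(s,a)-V(s).$$
We assume that expected costs and values are finite and that a measurable greedy policy $\pi_V$ attains the minimum. Its trajectory law is $P_V$. For $V=V_\theta$ we write $r_\theta,\pi_\theta,P_\theta,\mathbb E_\theta$. For $V=V^*$ we write $\pi^*,P^*$, and the residual $r_{V^*}$ is zero.

We measure effort in *one-stage calls*. Given $s$ and $\theta$, a call solves the greedy problem at $s$ exactly. It returns $r_\theta(s)$, the basis function values at $s$ and their next-stage expectations, and a next state drawn under $\pi_\theta(s)$.

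### 3.2. The ALP

Adding a free constant to the VFA at each nonterminal stage and eliminating these constants, as in Lin et al. (2018), gives the ALP value
$$F:=\max_{\theta\in\Theta}\Big\{V_\theta(s_0)+\sum_{t=0}^{H-1}\inf_{s\in\mathcal S_t}r_\theta(s)\Big\}.\tag{1}$$
We call $J^*-F$ the *ALP gap*. It lies between $0$ and $2H\min_\theta\|V_\theta-V^*\|_\infty$, and it can be small even when the uniform approximation error is large.

### 3.3. Controllable noise

Let $D(\cdot,\cdot)$ denote Kullback–Leibler divergence. Fix $\lambda>0$, $\kappa\ge1$, and $\sigma\ge0$. The first assumption prices a deviation from a greedy action by its effect on the next state.

**Assumption 1.** *For all $V\in\mathcal V$, nonterminal $s$, and actions $a$,*
$$\lambda D(p_a,p_{\pi_V(s)})\le Q_V(s,a)-Q_V(s,\pi_V(s))\le\kappa\lambda D(p_a,p_{\pi_V(s)}).$$

The second says that any reweighting of the next state can be imitated by an action, with an error governed by $\sigma$.

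**Assumption 2.** *Let $s$ be nonterminal, and let $q$ be a law with bounded density relative to $p_{\pi_V(s)}$ for some $V\in\mathcal V$. There is an action $a$ such that, with $d:=D(q,p_a)$,*
$$D(q,p_{\pi_V(s)})=d+D(p_a,p_{\pi_V(s)})\quad\text{for all }V\in\mathcal V,$$
$$\big|(\mathbb E_q-\mathbb E_{p_a})[V_\theta-V^*]\big|\le\lambda\sigma\sqrt{d/H}+\lambda(\kappa-1)d\quad\text{for all }\theta\in\Theta.$$

If $q=p_a$ for some action, both conditions hold with $d=0$. Two model families satisfy these assumptions.

**Regularized choice.** An action is any probability vector $a$ over finitely many alternatives. An alternative is drawn from $a$ and recorded in the next state. The rest of that state is drawn from a law that depends on $s$ and the alternative. With $\mathrm{Ent}(a):=\sum_ia_i\log a_i$, we require $c(s,\cdot)$ to be continuous, and both $c(s,\cdot)-\lambda\,\mathrm{Ent}$ and $\kappa\lambda\,\mathrm{Ent}-c(s,\cdot)$ to be convex. Let $w$ bound the oscillation of every $V_\theta-V^*$ over the possible outcomes of any one alternative at any state. Every entropy-regularized finite-action MDP has this form. If the alternative determines the next state, then $w=0$.

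**Drift control.** The state $x_t\in\mathbb R^n$ follows $x_{t+1}=x_t+ha_t+\sqrt h\,\xi_t$, where $a_t\in\mathbb R^n$ and the $\xi_t$ are independent standard Gaussians. Put $T=hH$. The stage cost is $hg_t(x,a)$, with $\mu I\preceq\nabla_a^2g_t\preceq\bar\mu I$ and $\mu>0$. At every stage, each $V\in\mathcal V$ has a $\beta$-Lipschitz gradient in $x$. No convexity in $x$ is required, so a nonlinear natural drift can be absorbed into $g_t$.

**Proposition 1.** *Regularized choice satisfies Assumptions 1 and 2 with $\sigma=w\sqrt{H/2}/\lambda$. Drift control with $h\beta\le\mu/2$ satisfies them with $\lambda=\mu/2$, $\kappa=1+2\bar\mu/\mu$, and $\sigma=(4\beta/\mu)\sqrt{2nhT}$.*

## 4. Saddle point reformulation at a fixed temperature

For a trajectory $\tau=(s_0,\dots,s_H)$, let
$$f(\theta,\tau):=V_\theta(s_0)+\sum_{t=0}^{H-1}r_\theta(s_t).$$
The ALP value is $\max_\theta\inf_\tau f(\theta,\tau)$. By telescoping, the cost of $\pi_\theta$ is $\mathbb E_\theta[f(\theta,\tau)]$. Between the infimum and the mean lies the free energy
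$$F_\lambda(\theta):=\min_y\big\{\mathbb E_y[f(\theta,\tau)]+\lambda D(y,P_\theta)\big\}=-\lambda\log\mathbb E_\theta\big[e^{-f(\theta,\tau)/\lambda}\big],\tag{2}$$
where $y$ ranges over trajectory laws. Define the increasing functions
$$\omega(x):=\kappa x+\sigma\sqrt x,\qquad\psi(x):=e^{-\omega(\log(1/x))}=x^\kappa e^{-\sigma\sqrt{\log(1/x)}},\qquad\psi(0):=0.$$

**Theorem 1.** *Under Assumptions 1 and 2, every $\theta\in\Theta$ and every event $E$ of trajectories satisfy*
$$\mathbb E_\theta\big[\mathbf 1_E\,e^{-f(\theta,\tau)/\lambda}\big]\ge e^{-J^*/\lambda}\,\psi(P^*(E)).\tag{3}$$
*In particular, if $f(\theta,\cdot)\ge\ell$ on $E$, then*
$$P_\theta(E)\ge e^{(\ell-J^*)/\lambda}\,\psi(P^*(E)).\tag{4}$$

To read (4), suppose a sampled ALP reports a value $\ell$ that is too high, or only slightly too low. Its greedy policy must then visit every substantial part of the optimal law on which its constraints hold. This is true however badly the constraints fail elsewhere. Moreover, (4) does not depend on the distribution that produced $\theta$, so losses in coverage do not multiply from one round of sampling to the next.

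**Proposition 2.** *Under Assumptions 1 and 2, every $\theta\in\Theta$ satisfies*
$$0\le J^*-F_\lambda(\theta)\le2H^2\|V_\theta-V^*\|_\infty^2/\lambda.$$
*If $\theta$ is optimal in (1), then $F_\lambda(\theta)\ge F+\lambda\,\omega^{-1}((J^*-F)/\lambda)$. For $\sigma=0$, the right-hand side is $F+(J^*-F)/\kappa$.*

## 5. Bootstrapped constraint sampling and its guarantees

### 5.1. Conductance and starting conditions

Let $\Gamma$ be a random perturbation of trajectories that we can simulate, such as adding small Gaussian noise or inserting or deleting one sale. Let $\Pi$ be the Metropolis–Hastings kernel with proposal $\Gamma$ and target $P^*$ (Tierney 1998), and define
$$\mathrm{flow}(E):=\int_E\Pi(\tau,E^c)\,P^*(d\tau).$$
For $0<\Phi\le\delta$, the MDP is *$(\delta,\Phi)$-conductive* if $\mathrm{flow}(E)\ge\Phi$ whenever $\delta\le P^*(E)\le1-\delta$. This condition concerns only the optimal law and $\Gamma$. The kernel $\Pi$ is never run.

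The *overlap* of two laws is one minus their total variation distance. A *continuation* of length $m\ge0$ consists of:

- MDPs $\mathcal M_0,\dots,\mathcal M_m$, the last being the MDP of interest, with optimal laws $P_j^*$ and perturbations $\Gamma_j$;
- a law $\nu_0$ that we can sample and whose overlap with $P_0^*$ is at least $4\delta$;
- kernels $\Lambda_j$ that we can simulate, mapping trajectories of $\mathcal M_{j-1}$ to trajectories of $\mathcal M_j$, such that $P^*_{j-1}\Lambda_j$ and $P_j^*$ have overlap at least $4\delta$.

The constants $\lambda,\kappa,\sigma$ are common to these MDPs, and $H,B,R$ are common upper bounds.

The case $m=0$ is a warm start. It allows $\nu_0$ to miss all but a fraction $4\delta$ of the optimal law. For example, a policy of cost $J^*+\Delta_0$ has divergence at most $\Delta_0/\lambda$ from $P^*$, by Assumption 1. Its overlap is therefore at least $e^{-\Delta_0/\lambda}/2$ (Tsybakov 2009, Lemma 2.6). Section 6 constructs continuations that need no good initial policy.

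### 5.2. Algorithm

Fix a tolerance $\alpha\in(0,\lambda]$, a failure probability $\rho\in(0,1)$, a gap allowance $\Delta\ge0$, and
$$0<\delta\le\min\Big\{\frac{\alpha}{40\kappa\lambda},\ \frac{\alpha^2}{400\sigma^2\lambda^2}\Big\},\tag{5}$$
where the second term is omitted if $\sigma=0$. Set $\zeta:=\alpha/5$, $K:=\lceil2/\Phi\rceil$, and
$$\eta:=\frac{\Phi}{16}\,e^{-(\Delta+\alpha)/\lambda}\,\psi\Big(\frac\Phi8\Big),\qquad N:=\Big\lceil\frac1\eta\Big(B\log\Big(1+\frac{8HR}\zeta\Big)+\log\frac{(m+1)(K+1)}\rho\Big)\Big\rceil.$$

**Algorithm 1: Bootstrapped constraint sampling (BCS)**

1. Set $\nu=\nu_0$.
2. For $j=0,\dots,m$, working in $\mathcal M_j$:
   - For $k=0,\dots,K$:
     - Draw $N$ independent trajectories $\tau^1,\dots,\tau^N$ from $\nu$.
     - Find $\theta_k\in\Theta$ that maximizes $\min_if(\theta,\tau^i)$ to within $\zeta$.
     - Set $\ell_k=\min_if(\theta_k,\tau^i)-\zeta$ and $\nu=\frac12(P_{\theta_k}+P_{\theta_k}\Gamma_j)$.
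   - If $j<m$, set $\nu=P_{\theta_K}\Lambda_{j+1}$.
3. From the run on $\mathcal M_m$, return $L=\min_k\ell_k-\zeta$, $\hat\theta=\theta_K$, and $\hat\ell=\ell_K$.

Each maximization is concave. A supergradient of $r_\theta(s)$ has components $\mathbb E_{p_{\pi_\theta(s)}}[\phi_b]-\phi_b(s)$. Projected supergradient ascent therefore needs $O(1+BH^2R^2/\alpha^2)$ iterations of $NH$ one-stage calls each.

### 5.3. Lower bounds and policy

**Theorem 2.** *Consider a continuation whose MDPs satisfy Assumptions 1 and 2 and are $(\delta,\Phi)$-conductive, with $\delta$ as in (5). Suppose $\mathcal M_0,\dots,\mathcal M_{m-1}$ have ALP gaps at most $\Delta$. With probability at least $1-\rho$, BCS returns*
$$F-\alpha\le L\le J^*.$$
*Up to logarithmic factors, the number of sampled trajectories is of order*
$$(m+1)(B+1)\,(8/\Phi)^{\kappa+2}\exp\Big(\Delta/\lambda+\sigma\sqrt{\log(8/\Phi)}\Big).\tag{6}$$

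For bounded $\kappa$ and $\sigma$, the number of one-stage calls is thus polynomial in $m$, $B$, $H$, $R/\alpha$, $1/\Phi$, $e^{\Delta/\lambda}$, and $\log(1/\rho)$. The size of the state space does not appear. With a warm start we may take $\Delta=0$, and nothing is assumed about the quality of the basis functions.

The gap hypothesis can also be replaced by a test. The proof uses it only to ensure $\min_k\ell_k\ge J^*-\Delta-\alpha$ in $\mathcal M_j$. This holds whenever some policy for $\mathcal M_j$ costs at most $\min_k\ell_k+\Delta$.

When the final gap is small, BCS also learns to cover the optimal law, and plain simulation recovers the stronger bound of Proposition 2. Draw $\lceil300(\lambda/\alpha)^2e^{(\Delta+\alpha)/\lambda}\log(2/\rho)\rceil$ new trajectories from $P_{\hat\theta}$. Let $\hat z$ be the sample mean of $\exp(-(f(\hat\theta,\tau)-\hat\ell)_+/\lambda)$, and set
$$L^+:=\hat\ell-\lambda\log\hat z-2\zeta,\qquad M:=\alpha+\sup_{\theta,\tau,\tau'}|f(\theta,\tau)-f(\theta,\tau')|.$$

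**Theorem 3.** *In the setting of Theorem 2, suppose also that $J^*-F\le\Delta$. With probability at least $1-2\rho$:*

*(a) every event $E$ satisfies $P_{\hat\theta}(E)\ge e^{-(J^*-F+\alpha)/\lambda}\,\psi((P^*(E)-2\delta)_+)$;*

*(b) the cost of $\pi_{\hat\theta}$ is at most $J^*+(1+M/\lambda)(J^*-F+\alpha)$;*

*(c) $F+\lambda\,\omega^{-1}((J^*-F)/\lambda)-\alpha\le L^+\le J^*$.*

## 6. Applications

### 6.1. Network pricing

In each period, one product of a capacitated network is offered, provided its resources are available. It sells with probability $a=\bar a\,e^{-b\cdot\text{price}}$, where $\bar a\le1/2$ and $b\in[b_{\min},b_{\max}]$ depend on the period. The negative expected revenue is $c(a)=(a/b)\log(a/\bar a)$, so $a(1-a)c''(a)=(1-a)/b$.

Use this formula on $[0,1/2]$, and extend it differentiably to $[0,1]$ by setting $a(1-a)c''(a)=1/(2b)$ beyond $1/2$. Capacity has nonnegative value, so $a>\bar a$ is never optimal and $V^*$ is unchanged. The extended model is a regularized choice model with
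$$\lambda=1/(2b_{\max}),\qquad\kappa=2b_{\max}/b_{\min},\qquad\sigma=0,$$
whatever the size of the network.

Let $\mathcal M_j$ be the problem with full capacity and $j$ periods left, and let $\Lambda_j$ prepend a period without a sale. The optimal policy makes no sale in that period with probability at least $1/2$, so this is a continuation. Conductance and the ALP gaps remain hypotheses in this application. The next result gives a sufficient condition for conductance: one changed random input should have only a local effect on the optimal trajectory.

**Proposition 3.** *Let $\delta\le1/2$. Suppose trajectories form a finite graph of maximum degree $I$, and $\Gamma$ proposes each neighbor with probability $1/I$. Generate the optimal trajectory from $H$ independent random inputs. Suppose that redrawing any one specified input yields the same or a neighboring trajectory with probability at least $1-\delta/(4H)$. Then the MDP is $(\delta,\delta/(4HI))$-conductive.*

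### 6.2. Nonconvex drift control

Call the optimal feedback *$A$-stable*, for $A\ge1$, if the following hold at every stage $t$:

- $\pi_t^*$ is $A$-Lipschitz and $|\pi_t^*(x_0)|\le A$;
- optimal trajectories $X,X'$ started at stage $t$ from $x,x'$ with common noise satisfy $\mathbb E|X_u-X_u'|^2\le A^2|x-x'|^2$ for all $u\ge t$.

Perturbations need not decay under this condition, and $V^*$ need not be convex.

**Theorem 4.** *Consider the drift control model of §3.3 with an $A$-stable optimal feedback and*
$$h\le\min\Big\{\frac\mu{2\beta},\ \frac{\mu^2}{32\beta^2nT},\ \frac1{A^2(1+nT)}\Big\}.$$
*Suppose that, for every $t$, the problem started from $x_0$ at stage $t$ has ALP gap at most $\Delta$. Then, for $\alpha\le\mu/2$, BCS attains the conclusions of Theorems 2 and 3 with $\sigma=1$ and without an initial policy. For fixed $\bar\mu/\mu$, the number of one-stage calls is polynomial in $n$, $H$, $A$, $B$, $R/\alpha$, $\mu/\alpha$, $e^{\Delta/\mu}$, and $\log(1/\rho)$.*

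The condition on $h$ asks only for a polynomial number of time steps. All subproblems share the value function $V^*$, so it suffices that the basis functions approximate this one function.

## 7. Limits

The next result holds for any randomized algorithm that succeeds with probability at least $2/3$. It holds even if a call reveals all problem data at a state and its successors.

**Proposition 4.** *There are families of MDPs with horizon $H$, $\kappa=1$, and $\sigma=0$, each with a known starting law of constant overlap, for which the following hold.*

*(a) Every MDP in the first family is $(\delta,\delta/6)$-conductive for all $\delta\le1/2$. Estimating $F$ to within $\lambda/4$ requires $2^H/6$ calls.*

*(b) Given $\varepsilon\in(0,1)$, every MDP in the second family has $B=O(H^6/\varepsilon^2)$, $R=\lambda H^2$, and ALP gap at most $\varepsilon\lambda$. Returning a number in $[F-\lambda/2,\,J^*]$ requires $2^H/6$ calls.*

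Part (a) applies to any method that solves the ALP to near-optimality, which is the aim of row generation and PSMD. BCS is polynomial on the same instances. It avoids the obstacle because it may ignore violated constraints that the optimal policy is unlikely to reach. Part (b) shows that accurate basis functions cannot replace conductance.

## 8. Conclusions

For MDPs with controllable noise, sampling can replace global optimization in approximate linear programming, given a warm start or a continuation with small ALP gaps. The law that must be free of bottlenecks is that of the optimally controlled system. The relevant temperature is set by the cost of control and does not shrink with the target accuracy.

The results have restrictions. BCS does not check conductance, and its lower bound is valid only under that hypothesis. The polynomial degree grows with $\kappa$, and our constants are far from practical. With substantial uncontrolled noise, the factor involving $\sigma$ in (6) is not polynomial. In particular, we do not cover the perishable inventory and storage models of Lin et al. (2018), where actions enter the state without noise. Whether the dependence on $\kappa$, $\sigma$, and $\Delta$ is necessary remains open.

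## References

Abbasi-Yadkori, Y., P. Bartlett, X. Chen, A. Malek. 2015. Large-scale Markov decision problems with KL control cost and its application to crowdsourcing. *ICML*.

Bai, Y., L.-P. Chaintron, Z. Ren, S. Wang. 2026. Convex geometry of diffusion laws and gradient flows for stochastic control. arXiv:2610.03487.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Boué, M., P. Dupuis. 1998. A variational representation for certain functionals of Brownian motion. *Annals of Probability* **26**(4).

de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Operations Research* **51**(6).

de Farias, D. P., B. Van Roy. 2004. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research* **29**(3).

Desai, V. V., V. F. Farias, C. C. Moallemi. 2012. Approximate dynamic programming via a smoothed linear program. *Operations Research* **60**(3).

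Du, S. S., S. M. Kakade, R. Wang, L. F. Yang. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Farias, V. F., B. Van Roy. 2006. Tetris: A study of randomized constraint sampling. *Probabilistic and Randomized Methods for Design Under Uncertainty*. Springer.

Hutzenthaler, M., A. Jentzen, T. Kruse. 2022. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Foundations of Computational Mathematics* **22**.

Kappen, H. J. 2005. Linear theory for control of nonlinear stochastic systems. *Physical Review Letters* **95**.

Lakshminarayanan, C., S. Bhatnagar, C. Szepesvári. 2018. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control* **63**(4).

Ledoux, M. 1994. A simple analytic proof of an inequality by P. Buser. *Proceedings of the AMS* **121**(3).

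Lehec, J. 2013. Representation formula for the entropy and functional inequalities. *Annales de l'IHP Probabilités et Statistiques* **49**(3).

Li, S., A. A. Cire, A. Diamant, V. Sarhangian. 2026. Dual-based weight selection for approximate linear programming. arXiv:2608.24629.

Lin, Q., S. Nadarajah, N. Soheili. 2018. Revisiting approximate linear programming using a saddle point approach. Working paper.

Lovász, L., M. Simonovits. 1993. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* **4**(4).

Lu, H., R. M. Freund, Y. Nesterov. 2018. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization* **28**(1).

Marton, K. 1996. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability* **24**(2).

Mhammedi, Z., D. J. Foster, A. Rakhlin. 2024. The power of resets in online reinforcement learning. *NeurIPS*.

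Pacelli, V., E. A. Theodorou. 2026. Fundamental limits for sensor-based control via the Gibbs variational principle. arXiv:2603.18454.

Rohatgi, D., A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster. 2025. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.

Schweitzer, P. J., A. Seidmann. 1985. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications* **110**(2).

Soheili, N., S. Nadarajah, B. Yang. 2026. Weakly time-coupled approximation of Markov decision processes. arXiv:2603.12636.

Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**(3).

Tierney, L. 1998. A note on Metropolis–Hastings kernels for general state spaces. *Annals of Applied Probability* **8**(1).

Todorov, E. 2009. Efficient computation of optimal actions. *PNAS* **106**(28).

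Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

van der Laan, L., N. Kallus. 2025. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.

# Electronic Companion

## EC.1. Proofs

We use the chain rule for $D$, the Gibbs variational formula, and the Pinsker, Hoeffding, Chernoff, Efron–Stein, and Gaussian Poincaré inequalities in their standard forms (Boucheron et al. 2013). We write $f$ for $f(\theta,\tau)$ when $\theta$ is fixed. Since $\min_aQ_V(s,a)$ is 1-Lipschitz in $V$ for the uniform norm,
$$|f(\theta,\tau)-f(\theta',\tau)|\le2H\|\theta-\theta'\|_1,\qquad|f(\theta,\tau)-J^*|\le2H\|V_\theta-V^*\|_\infty.\tag{EC.1}$$

**Proof of Proposition 1.** *Regularized choice.* The function $Q=Q_V(s,\cdot)$ differs from $c(s,\cdot)$ by a linear term. Hence $Q-\lambda\,\mathrm{Ent}$ and $\kappa\lambda\,\mathrm{Ent}-Q$ are convex. Along a segment from the boundary of the simplex into its interior, $\mathrm{Ent}$ has initial slope $-\infty$, while the initial slope of $Q-\lambda\,\mathrm{Ent}$ is bounded above. So the minimizer $\pi_V(s)$ is interior.

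The two convex functions have a differentiable sum, so both are differentiable at $\pi_V(s)$, and $Q$ has zero gradient there. Their tangent inequalities give Assumption 1, because the Bregman divergence of $\mathrm{Ent}$ is $D(a,a')=D(p_a,p_{a'})$.

Given $q$, let $a$ be its marginal on the alternatives. The identity in Assumption 2 is the chain rule. Also $d=\sum_ia_id_i$, where $d_i$ is the conditional divergence given alternative $i$. The Pinsker and Jensen inequalities bound the difference of expectations by $\sum_ia_iw\sqrt{d_i/2}\le w\sqrt{d/2}$.

*Drift control.* In $a$, the function $Q_V$ is $h(\mu-h\beta)$-strongly convex and $h(\bar\mu+h\beta)$-smooth. Since $D(p_a,p_{a'})=h|a-a'|^2/2$, Assumption 1 follows.

Given $q$, choose $a$ so that $p_a$ and $q$ have the same mean $\bar x$. Log-ratios of the Gaussian densities are affine, which gives the identity in Assumption 2. By Talagrand (1996), there is a coupling $X\sim p_a$, $Y\sim q$ with $\mathbb E|Y-X|^2\le2hd$.

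Subtract from $V_\theta-V^*$ its tangent at $\bar x$, and call the result $W$. This does not change the difference of expectations. Since $\nabla W$ is $2\beta$-Lipschitz and vanishes at $\bar x$,
$$|\mathbb E[W(Y)-W(X)]|\le\mathbb E\big[2\beta|X-\bar x||Y-X|+\beta|Y-X|^2\big]\le2\beta h\sqrt{2nd}+2\beta hd.$$
The first term equals $\lambda\sigma\sqrt{d/H}$. For the second, $2\beta h\le\bar\mu=\lambda(\kappa-1)$. □

**Lemma EC.1.** *Fix $\theta\in\Theta$ and a trajectory law $y$.*

*(a) If $dy/dP^*$ is bounded, then $\mathbb E_y[f]+\lambda D(y,P_\theta)\le J^*+\lambda\,\omega(D(y,P^*))$.*

*(b) If $dy/dP_\theta$ is bounded, then $J^*\le\mathbb E_y[f]+\lambda\,\omega(D(y,P_\theta))$.*

*Proof.* Let $(V,V')=(V_\theta,V^*)$ in (a) and $(V,V')=(V^*,V_\theta)$ in (b). Put $W=V-V'$, which is bounded and vanishes on $\mathcal S_H$.

Let $q_t$ be the conditional law of $s_{t+1}$ given $s_0,\dots,s_t$ under $y$. For $y$-almost every history, $q_t$ has bounded density relative to $p_{\pi_{V'}(s_t)}$. Write
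$$D_t:=D(q_t,p_{\pi_V(s_t)}),\qquad D_t':=D(q_t,p_{\pi_{V'}(s_t)}).$$
Take $a$ and $d$ from Assumption 2. Its identity and Assumption 1 give
$$Q_V(s_t,a)\ge V(s_t)+r_V(s_t)+\lambda(D_t-d),$$
$$Q_{V'}(s_t,a)\le V'(s_t)+r_{V'}(s_t)+\kappa\lambda(D_t'-d).$$
Its inequality gives
$$Q_V(s_t,a)-Q_{V'}(s_t,a)=\mathbb E_{p_a}[W]\le\mathbb E_{q_t}[W]+\lambda\sigma\sqrt{d/H}+\lambda(\kappa-1)d.$$
When these are combined, the terms linear in $d$ cancel. Since $d\le D_t'$,
$$r_V(s_t)+\lambda D_t\le r_{V'}(s_t)+\kappa\lambda D_t'+\lambda\sigma\sqrt{D_t'/H}+\mathbb E_{q_t}[W]-W(s_t).$$

Sum over $t$ and take expectations under $y$. The terms in $W$ telescope to $-W(s_0)$. By the chain rule, $\mathbb E_y\sum_tD_t=D(y,P_V)$ and $\mathbb E_y\sum_tD_t'=D(y,P_{V'})$. By Cauchy–Schwarz, $\mathbb E_y\sum_t\sqrt{D_t'/H}\le\sqrt{D(y,P_{V'})}$. Therefore
$$V(s_0)+\mathbb E_y\sum_tr_V(s_t)+\lambda D(y,P_V)\le V'(s_0)+\mathbb E_y\sum_tr_{V'}(s_t)+\lambda\,\omega(D(y,P_{V'})).$$
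Both claims follow from $r_{V^*}=0$ and $D\ge0$. □

**Proof of Theorem 1.** Assume $P^*(E)>0$ and take $y=P^*(\cdot\,|E)$. Then $D(y,P^*)=\log(1/P^*(E))$. As $y$ is supported on $E$, the Gibbs variational formula gives
$$-\lambda\log\mathbb E_\theta[\mathbf 1_Ee^{-f/\lambda}]\le\mathbb E_y[f]+\lambda D(y,P_\theta).$$
Lemma EC.1(a) now yields (3). If $f\ge\ell$ on $E$, the left side of (3) is at most $e^{-\ell/\lambda}P_\theta(E)$, which yields (4). □

**Lemma EC.2.** *For $\theta\in\Theta$ and $\ell\in\mathbb R$, let $X=(f-\ell)_+$ and $z=\mathbb E_\theta[e^{-X/\lambda}]$. Then $J^*-\ell\le\lambda\,\omega(\log(1/z))$.*

*Proof.* Let $dy/dP_\theta=e^{-X/\lambda}/z$ and $d=D(y,P_\theta)$. Then $\mathbb E_y[X]+\lambda d=\lambda\log(1/z)$, and both terms on the left are nonnegative. By Lemma EC.1(b) and $\kappa\ge1$,
$$J^*-\ell\le\mathbb E_y[X]+\kappa\lambda d+\lambda\sigma\sqrt d\le\lambda\,\omega(\log(1/z)).\qquad\square$$

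**Proof of Proposition 2.** Taking $E$ to be all trajectories in (3) gives $F_\lambda(\theta)\le J^*$. By (EC.1), $f$ lies in an interval of length $4H\|V_\theta-V^*\|_\infty$. Hoeffding's lemma then gives
$$J^*\le\mathbb E_\theta[f]\le F_\lambda(\theta)+2H^2\|V_\theta-V^*\|_\infty^2/\lambda.$$
If $\theta$ is optimal in (1), then $f\ge F$. With $\ell=F$ in Lemma EC.2 we have $F_\lambda(\theta)=F+\lambda\log(1/z)$, and the last claim follows. □

The next three lemmas analyze BCS. For round $k$ in a given MDP, define
$$G_k:=\{\tau:f(\theta_k,\tau)\ge\ell_k\}.$$
Call the round *accurate* if $\nu(G_k^c)\le\eta$, where $\nu$ is the law sampled in that round. Call it *tight* if $\ell_k\ge J^*-\Delta-\alpha$, where $J^*$ is the optimal cost of that MDP. A sampled minimum is at least the infimum over all trajectories, so in every round
$$\ell_k\ge F-2\zeta.\tag{EC.2}$$
Thus all rounds are tight in an MDP whose ALP gap is at most $\Delta$.

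**Lemma EC.3.** *With probability at least $1-\rho$, all rounds are accurate.*

*Proof.* Condition on the history before a round. Take an $\ell_1$-net of $\Theta$ with radius $\zeta/(4H)$ and at most $(1+8HR/\zeta)^B$ points. For each net point $\theta'$, choose a quantile $v(\theta')$ with
$$\nu(f(\theta',\cdot)<v(\theta'))\le\eta\le\nu(f(\theta',\cdot)\le v(\theta')).$$
The event $\min_if(\theta',\tau^i)>v(\theta')$ has probability at most $e^{-\eta N}$. By the choice of $N$, the probability that it occurs for some net point is at most $\rho/((m+1)(K+1))$.

Suppose it occurs for none, and let $\theta'$ be the net point nearest to $\theta_k$. By (EC.1), $\ell_k\le v(\theta')-\zeta/2$. Using (EC.1) again, $f(\theta_k,\tau)<\ell_k$ implies $f(\theta',\tau)<v(\theta')$. So the round is accurate. A union bound over rounds completes the proof. □

**Lemma EC.4.** *Let round $k$ be tight. If a Markov kernel $\Lambda$ and an event $C$ satisfy $(P_{\theta_k}\Lambda)(C)\le\eta$, then*
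$$\int_{G_k}\Lambda(\tau,C)\,P^*(d\tau)\le\Phi/4.$$

*Proof.* Let $E=\{\tau\in G_k:\Lambda(\tau,C)>\Phi/8\}$. By (4) and Markov's inequality,
$$e^{-(\Delta+\alpha)/\lambda}\psi(P^*(E))\le P_{\theta_k}(E)\le8\eta/\Phi<e^{-(\Delta+\alpha)/\lambda}\psi(\Phi/8).$$
Hence $P^*(E)<\Phi/8$. Each of $E$ and $G_k\setminus E$ contributes at most $\Phi/8$ to the integral. □

**Lemma EC.5.** *Suppose that all rounds in a $(\delta,\Phi)$-conductive MDP are accurate and tight, and that $P^*(G_0)\ge\delta$. Then $P^*(G_K)\ge1-2\delta$.*

*Proof.* Fix $k<K$ and let $C=G_{k+1}^c$. Round $k+1$ samples $P_{\theta_k}\Lambda$, where $\Lambda$ is the average of the identity kernel and $\Gamma$. By Lemma EC.4,
$$P^*(G_k\setminus G_{k+1})+\int_{G_k}\Gamma(\tau,C)\,P^*(d\tau)\le\Phi/2.$$

The flow out of $G_k$ ends either in $C\setminus G_k$ or in $G_{k+1}\setminus G_k$. The kernel $\Pi$ is dominated by $\Gamma$ off the diagonal and leaves $P^*$ invariant. Hence
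$$\mathrm{flow}(G_k)\le\int_{G_k}\Gamma(\tau,C)\,P^*(d\tau)+P^*(G_{k+1}\setminus G_k).$$
Combining the two displays,
$$P^*(G_{k+1})\ge P^*(G_k)+\mathrm{flow}(G_k)-\Phi/2.$$

If $\delta\le P^*(G_k)\le1-\delta$, the mass grows by at least $\Phi/2$. If $P^*(G_k)>1-\delta$, then $P^*(G_{k+1})\ge1-2\delta$, because $\Phi\le\delta$. By induction, $P^*(G_k)\ge\min\{\delta+k\Phi/2,\ 1-2\delta\}$. Finally, $K\Phi/2\ge1$. □

**Proof of Theorem 2.** Work on the event of Lemma EC.3. We first show by induction on $j$ that $P_j^*(G_0)\ge\delta$ in $\mathcal M_j$.

For $j=0$, the overlap condition gives $P_0^*(G_0^c)\le\eta+1-4\delta\le1-\delta$.

Let $j\ge1$. All rounds in $\mathcal M_{j-1}$ are tight, so by Lemma EC.5 its last set $G_K$ has $P^*_{j-1}$-mass at least $1-2\delta$. Let $C$ be the complement of the first set $G_0$ of $\mathcal M_j$. Lemma EC.4 with $\Lambda=\Lambda_j$ gives
$$(P^*_{j-1}\Lambda_j)(C)\le2\delta+\Phi/4\le3\delta.$$
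The overlap condition then gives $P_j^*(C)\le1-\delta$, completing the induction.

Now consider $\mathcal M_m$. By (EC.2), $L\ge F-3\zeta\ge F-\alpha$. If some $\ell_k<J^*$, then $L<J^*$. Otherwise every round is tight, and Lemma EC.5 gives $P^*(G_K)\ge1-2\delta$. From $\log(1/(1-2\delta))\le4\delta$ and (5),
$$\psi(1-2\delta)\ge e^{-\omega(4\delta)}\ge e^{-\zeta/\lambda}.\tag{EC.3}$$
Applying (4) to $G_K$ yields $1\ge e^{(\ell_K-J^*-\zeta)/\lambda}$. Hence $L\le\ell_K-\zeta\le J^*$.

BCS samples $(m+1)(K+1)N$ trajectories. Since $\alpha\le\lambda$, this gives (6). □

**Proof of Theorem 3.** All rounds in $\mathcal M_m$ are now tight. So $P^*(G_K)\ge1-2\delta$ on the event of Lemma EC.3. Part (a) follows from (4) applied to $E\cap G_K$, together with (EC.2).

Let $X=(f(\hat\theta,\cdot)-\hat\ell)_+\in[0,M]$ and $z=\mathbb E_{\hat\theta}[e^{-X/\lambda}]$. Applying (3) to $G_K$ and using (EC.3),
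$$z\ge e^{(\hat\ell-J^*-\zeta)/\lambda}\ge e^{-(\Delta+\alpha)/\lambda}.\tag{EC.4}$$

For (b), the inequalities $x/(1+x)\le1-e^{-x}\le x$ for $x\ge0$ give
$$\frac{\mathbb E_{\hat\theta}[X]}{\lambda+M}\le1-z\le\frac{J^*+\zeta-\hat\ell}\lambda.$$
The policy cost is therefore at most
$$\hat\ell+\mathbb E_{\hat\theta}[X]\le J^*+\zeta+(M/\lambda)(J^*+\zeta-\hat\ell),$$
and (EC.2) gives the claim.

For (c), the multiplicative Chernoff bound and (EC.4) give $|\hat z/z-1|\le\zeta/(2\lambda)$ with probability at least $1-\rho$. In that case $\lambda|\log\hat z-\log z|\le\zeta$. By (EC.4), $\hat\ell-\lambda\log z\le J^*+\zeta$, so $L^+\le J^*$.

For the other direction, Lemma EC.2 gives $\hat\ell-\lambda\log z\ge\chi(\hat\ell)$, where
$$\chi(\ell):=\ell+\lambda\,\omega^{-1}((J^*-\ell)_+/\lambda).$$
The function $\chi$ is nondecreasing, because $\omega^{-1}$ is 1-Lipschitz. Therefore
$$L^+\ge\chi(F-2\zeta)-3\zeta\ge F+\lambda\,\omega^{-1}((J^*-F)/\lambda)-5\zeta.\qquad\square$$

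**Proof of Proposition 3.** Let $\delta\le P^*(E)\le1-\delta$, and let $\tau^{(t)}$ be the trajectory after redrawing input $t$. By the Efron–Stein inequality,
$$\delta/2\le\mathrm{Var}(\mathbf 1_E)\le\sum_t\Pr(\tau\in E,\ \tau^{(t)}\notin E).$$
So for some $t$, the pair $(\tau,\tau^{(t)})$ is a graph edge leaving $E$ with probability at least $\delta/(4H)$. A particular edge $(u,v)$ occurs with probability at most $\min\{P^*(u),P^*(v)\}$. This is $I$ times its Metropolis–Hastings flow. Summing over edges proves the claim. □

**Proof of Theorem 4.** By Proposition 1, Assumptions 1 and 2 hold with $\sigma=1$, also for shorter horizons. Take the largest $\delta$ allowed by (5). Let $\mathcal M_j$ start from $x_0$ at stage $H-j$, for $j=0,\dots,H$. The problem $\mathcal M_0$ has a single trajectory, which defines $\nu_0$.

*Step 1: continuation.* The kernel $\Lambda_j$ draws $v\sim N(0,hI)$, adds $v$ to every state of a trajectory of $\mathcal M_{j-1}$, and prepends $x_0$. Under $P^*_{j-1}\Lambda_j$, the first drift is zero and each later drift at $x$ is $\pi_t^*(x-v)$. By the chain rule,
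$$D(P^*_{j-1}\Lambda_j,P_j^*)\le\tfrac12hA^2+\tfrac12TA^2\,\mathbb E|v|^2=\tfrac12hA^2(1+nT)\le\tfrac12.$$
By Pinsker's inequality, the overlap is at least $1/2\ge4\delta$.

*Step 2: a Poincaré inequality.* Fix $j\ge1$. View $P^*=P_j^*$ as a law on the $nj$ free coordinates of the trajectory. Let $u$ be a bounded smooth function with bounded gradient, and let $u_t$ be its conditional expectation given the states up to stage $t$.

Move $x_t$ to $x_t'$ and couple the two continuations by common noise. By stability, their mean squared distance as trajectories is at most $HA^2|x_t-x_t'|^2$. So $u_t$ is Lipschitz in $x_t$. Cauchy–Schwarz and dominated convergence as $x_t'\to x_t$ give, almost everywhere,
$$|\nabla_{x_t}u_t|^2\le HA^2\,\mathbb E\big[|\nabla u|^2\,\big|\,\text{states up to stage }t\big].$$
Given the past, $x_t$ is Gaussian with covariance $hI$. Applying the Gaussian Poincaré inequality to each increment of the martingale $(u_t)$ yields
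$$\mathrm{Var}_{P^*}(u)\le C_P\,\mathbb E_{P^*}|\nabla u|^2,\qquad C_P:=hH^2A^2.\tag{EC.5}$$

*Step 3: proposals cross every large cut.* This step follows the smoothing idea of Ledoux (1994). Set
$$\vartheta:=2\cdot10^4\,n^3H^5A^2/\delta,\qquad\varepsilon:=\sqrt h/(6\vartheta).$$
Let $\Gamma$ map $\tau$ to $\tau+\varepsilon Z$, where $Z$ is standard Gaussian on the free coordinates.

Take $E$ with $\delta\le P^*(E)\le1-\delta$, and put $u(\tau)=\Gamma(\tau,E)$. Then $\nabla u(\tau)=\mathbb E[(\mathbf 1_E(\tau+\varepsilon Z)-u(\tau))Z]/\varepsilon$. Applying Cauchy–Schwarz in each direction,
$$|\nabla u|^2\le u(1-u)/\varepsilon^2\le|\mathbf 1_E-u|/\varepsilon^2.$$
Let $\gamma=\mathbb E_{P^*}|\mathbf 1_E-u|$, the probability that a proposal from $P^*$ crosses the cut. By (EC.5) and $\varepsilon^2\le C_P$,
$$\delta/2\le\mathrm{Var}(\mathbf 1_E)\le2\,\mathrm{Var}(u)+2\gamma\le4C_P\gamma/\varepsilon^2.$$
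Hence $\gamma\ge\gamma_0:=\delta/(288\,\vartheta^2H^2A^2)$.

*Step 4: enough proposals are accepted.* The density of $P^*$ is proportional to $e^{-|\Xi(\tau)|^2/2}$, where
$$\Xi(\tau)_t:=(x_{t+1}-x_t-h\pi_t^*(x_t))/\sqrt h.$$
Under $P^*$, the vector $\Xi(\tau)$ is standard Gaussian. Since $hA\le1$, the map $\Xi$ is $3/\sqrt h$-Lipschitz.

Suppose $|\Xi(\tau)|^2\le\vartheta$ and $|Z|^2\le\vartheta$. The proposal then moves $\Xi$ by at most $1/(2\sqrt\vartheta)$. The log-density falls by at most $5/8$, so the proposal is accepted with probability above $1/2$.

Since $\mathbb E|Z|^6\le15(nH)^3$, the two norm conditions fail with total probability at most $30(nH)^3/\vartheta^3\le\gamma_0/2$. Accepted crossings therefore have probability at least $\gamma_0/4$. By reversibility, $\mathrm{flow}(E)\ge\gamma_0/8$.

Thus every $\mathcal M_j$ is $(\delta,\gamma_0/8)$-conductive, and $1/\gamma_0$ is polynomial in $n$, $H$, $A$, and $1/\delta$. Theorems 2 and 3 with $m=H$ complete the proof. □

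**Proof of Proposition 4.** States are the nodes of a binary tree of depth $H$. An action is a distribution $a$ on the two children and costs $\lambda D(a,\text{uniform})$. So $\kappa=1$ and $\sigma=0$. With terminal cost $U$, the quantity $e^{-V^*(s)/\lambda}$ is the average of $e^{-U/\lambda}$ over the leaves below $s$, and $P^*$ is proportional to $e^{-U/\lambda}$. Let $\phi_0=0$ away from the leaves, and let $\nu_0$ be uniform on root-to-leaf paths.

Each family contains the null instance $U=0$ and, for each leaf $v$, an instance with $U=-\lambda b\,\mathbf 1_{\{v\}}$, where $b$ is specified below. The null instance has $F=J^*=0$. Only a call at $v$ or its parent distinguishes it from the instance for $v$.

An algorithm making at most $n_c$ calls on the null instance makes such a call, for some $v$, with probability at most $n_c/2^{H-1}$. If the correct answers on the two instances are disjoint, success probability $2/3$ forces $n_c\ge2^H/6$. It remains to specify the families.

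(a) Take $b=1$ and $B=0$. A non-null instance has $F=-\lambda\log((1+e)/2)<-\lambda/2$, so the correct answers are disjoint. The law $P^*$ is within a factor $e$ of $\nu_0$. With $\Gamma(\tau,\cdot)=\nu_0$,
$$\mathrm{flow}(E)=\sum_{\tau\in E,\ \tau'\notin E}2^{-H}\min\{P^*(\tau),P^*(\tau')\}\ge P^*(E)P^*(E^c)/e.$$
This is at least $\delta/6$ when $\delta\le P^*(E)\le1-\delta$.

(b) Take $b=\log(1+2^H)$. A non-null instance has $P^*\ge\nu_0/2$ and $J^*=-\lambda\log2<-\lambda/2$, so the correct answers are again disjoint. The function $V^*$ equals $-\lambda\log(1+2^t)$ at the depth-$t$ ancestor $v_t$ of $v$, and it vanishes off the path to $v$.

We use nearly orthogonal features, as in Du et al. (2020). By Hoeffding's inequality and a union bound, there are vectors $z(s)\in\{-1,1\}^{B_0}$, with $B_0=O(H^5/\varepsilon^2)$, such that
$$|z(s)\cdot z(s')|\le\varepsilon B_0/(2H^2)\quad\text{for }s\ne s'.$$
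They do not depend on $v$. Use their coordinates as a separate block of basis functions at each nonterminal stage, and let $\Theta$ be the $\ell_1$-ball of radius $\lambda H^2$.

Assign weights $V^*(v_t)z(v_t)/B_0$ to block $t$. Since $|V^*(v_t)|\le\lambda H$ for $t<H$, these weights lie in $\Theta$ and give $\|V_\theta-V^*\|_\infty\le\varepsilon\lambda/(2H)$. By (EC.1), the ALP gap is at most $\varepsilon\lambda$. □
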